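\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\Vt}{\mathsf{V}_{\rm tot}}
\newcommand{\Vo}{\mathsf{V}_{\rm obs}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Second-Order Rates for Integrated Sensing and Communication under Expected Distortion and Generalized Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends a message over a finite-alphabet state-dependent memoryless channel. It estimates the state from a generalized feedback signal, which it may also use for encoding. We study the logarithm of the largest code size at blocklength $n$, fixed error probability $\epsilon$, and fixed expected distortion above the minimum. Whenever the distortion constraint limits the $\epsilon$-capacity, the second-order term is $-\sqrt{\V n\log n}$, where $\V$ is the variance of the information density conditioned on the input and the feedback. In this regime our achievability and converse bounds differ by $O(\sqrt n)$ for every channel, and by $O(\log n)$ under an explicit regularity condition. For distortions beyond the boundary of this regime, and channels with a unique capacity-achieving input distribution and positive dispersion, the coefficient of $\sqrt n$ is given by an optimal stopping problem for Brownian motion. These results improve the achievability bound of Nikbakht, Wigger, Shamai and Poor and correct their normal approximation.
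\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), one waveform both carries data and probes the environment. For memoryless channels with i.i.d.\ states, the tradeoff between rate and distortion at vanishing error probability was found in \cite{KCK,AKWC}. Nikbakht, Wigger, Shamai and Poor \cite{NWSP} studied the same model at finite blocklength $n$ and error probability $\epsilon$. They gave an achievability bound based on i.i.d.\ codebooks and stated that the resulting normal approximation of the rate is optimal up to $O(\log n/n)$.

The distortion in this model is averaged over the messages, so it acts as an expected input cost. Such constraints are known to break the strong converse, because the transmitter can give up a fraction $\epsilon$ of the messages and spend the savings on the others \cite[Sec.~4.3.3]{Pol}, \cite{MW2}. For the Gaussian channel without feedback, Yang, Caire, Durisi and Polyanskiy \cite{YCDP} showed that the second-order term is then of order $-\sqrt{n\log n}$. For the Gaussian channel with perfect feedback, Truong, Fong and Tan \cite{TFT} placed it between a negative iterated logarithm and $+O(\sqrt{n\log n})$. These two works are the closest to ours. For discrete channels, second-order results are available under per-codeword cost constraints \cite{Hay,KV} and under mean and variance constraints \cite{MW1,MW2}. An ISAC converse under an excess-distortion criterion is given in \cite{SW}.

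In this work we keep the model of \cite{NWSP}, including its noisy feedback and adaptive encoders. When the distortion constraint limits the $\epsilon$-capacity, we determine the largest rate up to $O(1/\sqrt n)$ for every channel, and up to $O(\log n/n)$ under a regularity condition. The first-order gain over \cite{NWSP} comes from the known device described above. Our contribution lies in the higher-order terms. The transmitter can cancel the fluctuations of the information density that it observes, by trading sensing accuracy for information during the block. Only the unobserved fluctuations enter the $\sqrt{n\log n}$ term, and we prove that no use of the feedback does better. We also treat larger distortions for channels with a unique capacity-achieving input distribution and positive dispersion.

The idea of adapting the input distribution to the running information density appears, for perfect feedback, in timid/bold coding \cite{WSA,MW1}. Our converse builds on the cost-tilted information density of \cite{KV} and on mixtures of product output distributions as in \cite{Hay,TT}.

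\section{Problem Setup}
All alphabets are finite and logarithms are natural. The states $S_1,\dots,S_n$ are i.i.d.\ with pmf $P_S$ and independent of the message $M$, which is uniform on $\{1,\dots,\M\}$. At time $i$ the transmitter sends
\begin{equation}
X_i=f_i(M,Z^{i-1}),
\end{equation}
and the channel draws the output $Y_i$ and the feedback $Z_i$ from $W(y,z|X_i,S_i)$. The receiver computes $\hat M$ from $Y^n$. The transmitter computes $\hat S^n$ from $(X^n,Z^n)$.

\begin{definition}
For a bounded distortion function $d$ and $\epsilon\in(0,1)$, let $\M^*=\M^*(n,\D,\epsilon)$ be the largest $\M$ for which some code satisfies
\begin{equation}
\Pr[\hat M\ne M]\le\epsilon,\qquad \frac1n\sum_{i=1}^n\E[d(S_i,\hat S_i)]\le\D .
\end{equation}
\end{definition}

We write $W(y,z|x)$ for the channel averaged over the state and $W_x$ for its $Y$-marginal, and we discard unreachable outputs. An input pmf $P$ has output pmf $PW$ and mutual information $I(P)$. For a function $f$ on the input alphabet, $f(P):=\sum_xP(x)f(x)$. The norm is the $\ell_1$ norm, and $\Q$ and $\varphi$ are the standard Gaussian tail and density. The letter $K$ denotes constants that depend only on the model, $\D$ and $\epsilon$, and may change between occurrences. The blocklength is always sufficiently large.

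\section{Optimal Estimator}\label{sec:est}
The joint pmf of the message, states, outputs and feedback is
\[
\frac1\M\prod_{i=1}^nP_S(s_i)W(y_i,z_i|x_i,s_i),\qquad x_i=f_i(m,z^{i-1}).
\]
Hence, \emph{given $(M,Z^n)$, the pairs $(S_i,Y_i)$ are independent, with laws $P_{SY|XZ}(\cdot|X_i,Z_i)$.} As shown in \cite{KCK,AKWC}, it is therefore optimal to use $\hat S_i=\hat s^*(X_i,Z_i)$, where
\begin{equation}\label{eq:est}
\hat s^*(x,z)\in\arg\min_{s'}\E[d(S,s')\mid X=x,Z=z].
\end{equation}
Let $c(x):=\E[d(S,\hat s^*(x,Z))\mid X=x]$, and let $x_0$ attain $\D_{\min}:=\min_xc(x)$. Throughout, $\D>\D_{\min}$. Put
\begin{equation}
b(x):=c(x)-\D_{\min},\qquad \beta:=\frac{\D-\D_{\min}}{1-\epsilon},\qquad B_t:=\sum_{i\le t}b(X_i).
\end{equation}
The distortion constraint is then equivalent to the cost constraint
\begin{equation}\label{eq:cost}
\E[B_n]\le(1-\epsilon)n\beta .
\end{equation}

\section{Main Results}
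Let $\Cp(t):=\max\{I(P):b(P)\le t\}$, and let $\beta_{\max}$ be the least $t$ at which this concave function reaches the channel capacity. Write $\Cp:=\Cp(\beta)$, and let $\lambda$ be the right derivative at $\beta$. Thus $\lambda>0$ if and only if $\beta<\beta_{\max}$. Let $\Pi$ be the set of maximizers for $\Cp(\beta)$. They share one output pmf $P_Y^*$, which is positive (Lemma~\ref{lem:kkt}). Define
\begin{align}
\imath(x,y)&:=\log\frac{W_x(y)}{P_Y^*(y)},&
\mu(x,z)&:=\E[\imath(x,Y)\mid X=x,Z=z],\label{eq:mu}\\
v(x,z)&:=\Var[\imath(x,Y)\mid X=x,Z=z],&
v(x)&:=\E[v(x,Z)\mid X=x].\label{eq:v}
\end{align}
The variance that the feedback leaves unobserved, and the associated backoff, are
\begin{equation}\label{eq:G}
\V:=\min_{P\in\Pi}v(P),\qquad
G_n:=\inf_{u\ge0}\big\{u\sqrt{n\V}+\Lambda\,\Q(u)\big\},\quad\text{where }\Lambda:=n\lambda\beta .
\end{equation}

\begin{definition}
A level $\beta<\beta_{\max}$ is \emph{regular} if $\beta\ne b(x)$ for all $x$ and $\Cp(0)<\Cp-\lambda\beta$. Set $r_n:=\log n$ if $\beta$ is regular, and $r_n:=\sqrt n$ otherwise.
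\end{definition}

The first condition excludes finitely many levels. The second says that the tangent at $\beta$ does not touch the curve $\Cp(\cdot)$ at $0$. It holds, for instance, whenever the $W_x$ are linearly independent (Appendix~\ref{app:aux}).

\begin{theorem}[Achievability Bound]\label{th1}
If $\beta<\beta_{\max}$, then
\begin{equation}
\log\M^*\ge n\Cp-G_n-Kr_n .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:ach}.\end{IEEEproof}

\begin{theorem}[Converse Bound]\label{th2}
If $\beta<\beta_{\max}$, then
\begin{equation}
\log\M^*\le n\Cp-G_n+Kr_n .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

\begin{proposition}\label{prop1}
For every channel and every $\beta<\beta_{\max}$,
\begin{equation}
\log\M^*=n\Cp-\sqrt{\V n\log n}+O(\sqrt n).
\end{equation}
If $\beta$ is regular and $\V>0$, then
\begin{equation}
\log\M^*=n\Cp-\sqrt{\V n\log n}-\Big(1+\frac12\log\frac{\lambda^2\beta^2}{2\pi\V}\Big)\sqrt{\frac{\V n}{\log n}}+O\Big(\frac{\sqrt n}{\log^{3/2}n}\Big).
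\end{equation}
If $\beta$ is regular and $\V=0$, then $\log\M^*=n\Cp+O(\log n)$. Perfect feedback always gives $\V=0$.
\end{proposition}
\begin{IEEEproof}
If $\V=0$, then $G_n=0$. Otherwise the function in \eqref{eq:G} is convex on $u\ge0$, and its minimizer satisfies $\Lambda\varphi(u_n)=\sqrt{n\V}$. Hence
\begin{equation}\label{eq:un}
u_n=\sqrt{\log\frac{n\lambda^2\beta^2}{2\pi\V}},\qquad
\Lambda\Q(u_n)=\sqrt{n\V}\,\big(u_n^{-1}+O(u_n^{-3})\big).
\end{equation}
Expand $u_n$ and apply Theorems~\ref{th1} and~\ref{th2}.
\end{IEEEproof}

\begin{remark}
The rate in \cite[Theorem~1 and Proposition~1]{NWSP} tends to $\Cp((1-\epsilon)\beta)$, which is less than $\Cp(\beta)$ when $\beta<\beta_{\max}$. So \cite[Proposition~1]{NWSP} does not hold in this range. The converse argument behind it evaluates a hypothesis-testing bound for i.i.d.\ inputs, whereas a code may mix very different input types.
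\end{remark}

For $\beta\ge\beta_{\max}$, the number $\Cp$ is the channel capacity. Suppose that a unique pmf $P^*$ achieves it. Under $P^*$, let $\Vt:=\Var[\imath(X,Y)]$ and $\Vo:=\Var[\mu(X,Z)]$, so that $\Vt=\Vo+\V$. Consider any filtration, a Brownian motion $\xi$ for it with $\xi_0=0$ and variance $\Vo$ per unit time, a stopping time $\tau\in[0,1]$, and $\chi\sim\mathcal N(0,\V)$ independent of the filtration. Call $r\in\mathbb R$ \emph{feasible} if some such choice satisfies
\begin{equation}\label{eq:stop}
\beta_{\max}\E[\tau]\le(1-\epsilon)\beta,\qquad
\Pr[\tau=1,\ \xi_1+\chi\ge r]\ge1-\epsilon .
\end{equation}

\begin{theorem}[Larger Distortions]\label{th3}
Assume that the capacity-achieving pmf $P^*$ is unique and that $\Vt>0$.
\begin{enumerate}
\item[(a)] If $\beta>\beta_{\max}$, then the supremum $r^*$ of the feasible numbers is finite, and
\[
\log\M^*=n\Cp+r^*\sqrt n+o(\sqrt n).
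\]
\item[(b)] If $\beta=\beta_{\max}$ and $b$ is not constant on the support of $P^*$, then
\[
\log\M^*=n\Cp-(1+o(1))\sqrt{\tfrac12\Vt\,n\log n}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:sat}.\end{IEEEproof}

\begin{remark}
In (a), $\tau$ is the time at which the transmitter gives up the message and turns to pure sensing. If $\D\ge\D_{\min}+\beta_{\max}$, then $\tau\equiv1$ is allowed and $r^*=-\sqrt{\Vt}\,\Q^{-1}(\epsilon)$, which is the second-order term in \cite{NWSP}.
\end{remark}

\section{Comparisons and Examples}
\subsection{Non-Adaptive Schemes}
Suppose that the feedback is used for estimation only, as in the scheme of \cite{NWSP}. Our proofs depend on the model only through $W(y,z|x)$ and \eqref{eq:cost}. They therefore apply with the same $b$ and with $Z$ replaced by a constant. For $\beta<\beta_{\max}$, the best non-adaptive codes thus obey Theorems~\ref{th1} and~\ref{th2} with $\V$ replaced by
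\begin{equation}
\V_0:=\min_{P\in\Pi}\E\big[\Var[\imath(X,Y)\mid X]\big].
\end{equation}
If $\Pi$ is a singleton, then $\V_0-\V=\E[\Var[\mu(X,Z)\mid X]]$. In that case adaptation strictly improves the second-order term unless $\mu(X,Z)$ is a function of $X$.

\subsection{Binary Channel with Multiplicative Bernoulli State}
Let $Y=SX$ with binary $X$, $S\sim\text{Bernoulli}(q)$, $0<q<1$, and Hamming distortion. Let $Z$ be $Y$ erased independently with probability $\kappa\in[0,1)$. The example in \cite{NWSP} has $\kappa=0$.

With $\bar q:=\min\{q,1-q\}$ we have $c(0)=\bar q$ and $c(1)=\kappa\bar q$. Every $\beta<\beta_{\max}$ is regular, and its optimal input pmf has
\[
\alpha:=P(1)=1-\frac{\D-\kappa\bar q}{(1-\epsilon)(1-\kappa)\bar q}.
\]
With $H_b$ the binary entropy function,
\begin{equation}
\Cp=H_b(q\alpha)-\alpha H_b(q),\qquad
\V_0=\alpha q(1-q)\log^2\frac{1-q\alpha}{\alpha(1-q)},\qquad
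\V=\kappa\V_0 .
\end{equation}
Adaptation thus multiplies the $\sqrt{n\log n}$ term by $\sqrt\kappa$.

\subsection{Numerical Analysis}
Take $\kappa=0$, $q=0.4$ and $\epsilon=0.05$, as in \cite{NWSP}. At $\D=0.1$ the optimal rate tends to $0.1593$ bits per channel use, with a gap of $O(\log n/n)$. The bound of \cite{NWSP} tends to $0.1531$ bits, with a gap of order $1/\sqrt n$. The boundary $\beta=\beta_{\max}$ lies at $\D\approx0.2311$. The difference $n\Cp-\log\M^*$ is $O(\log n)$ below this distortion, of order $\sqrt{n\log n}$ at it, and of order $\sqrt n$ above it.

\section{Proof of Theorem~\ref{th1}}\label{sec:ach}
The block is divided into stages of geometrically decreasing length. Each stage corrects the deviation of the information density that the transmitter has observed so far. The receiver does not know the corrections, but only polynomially many are likely. We use Lemmas~\ref{lem:kkt}--\ref{lem:idle} of Appendix~\ref{app:aux}.

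\subsection{Codebook Generation}
Let $P^*\in\Pi$ attain $\V$. Put $\nu=2$ if $\beta$ is regular and $\nu=1$ otherwise. For some $\theta_0\in(0,1)$ there are pmfs $P_\theta$, $|\theta|\le\theta_0$, with
\begin{equation}\label{eq:fam}
I(P_\theta)=\Cp+\theta,\qquad \|P_\theta-P^*\|\le K|\theta|,\qquad
\lambda b(P_\theta)\le\lambda\beta+\theta+K|\theta|^\nu .
\end{equation}
Indeed, in the regular case $b(P^*)=\beta$ forces two letters of different cost into the support of $P^*$. Move mass between them so that $\lambda b(P)$ changes by $t$. By \eqref{eq:id}, $I(P)=\Cp+t-O(t^2)$, so some $t=\theta+O(\theta^2)$ works. In the other case, mix $P^*$ with weight $t$ on a capacity-achieving pmf or on $x_0$. The first choice raises $I$ by at least $t(\Cp(\beta_{\max})-\Cp)$, and the second lowers it by at least $t\lambda\beta$. By continuity some $t=O(|\theta|)$ works.

Decrease $\theta_0$ so that $P_\theta W\ge P_Y^*/2$. Define $\imath_\theta,\mu_\theta,v_\theta$ by \eqref{eq:mu}--\eqref{eq:v} with $P_\theta W$ in place of $P_Y^*$. On pairs of positive probability they are bounded and within $K|\theta|$ of $\imath,\mu,v$.

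Let $n':=n-\lceil K_*r_n\rceil$ and $\ell:=\lceil K_1\log n\rceil$, with $K_*$ and $K_1$ chosen below. Let $J$ be the largest integer with $(2^J-1)\ell\le n'$. The stage lengths are $n_j:=2^{J-j}\ell$ for $2\le j\le J$ and $n_1:=n'-\sum_{j\ge2}n_j$. Then
\[
n_1\ge n'/2,\qquad n_j\le6n_{j+1},\qquad 2^J\le n,\qquad \textstyle\sum_j\sqrt{n_j}\le K\sqrt n .
\]
For each message $m$, stage $j$ and integer $k$ with $|k|\le\theta_0\sqrt{n_j}$, independently draw a word $\mathbf x_{j,k}(m)$ of length $n_j$ with i.i.d.\ entries from $P_{k/\sqrt{n_j}}$.

\subsection{Encoding}
Let $\delta_n:=\Q(u_n)$ if $\V>0$ and $\delta_n:=0$ if $\V=0$. Start from $e_0:=\Lambda\delta_n$, which is $o(\sqrt n)$ by \eqref{eq:un}. In stage $j$ the transmitter sets
\[
k_j:=-\big\lfloor e_{j-1}/\sqrt{n_j}\big\rfloor .
\]
If $|k_j|>\theta_0\sqrt{n_j}$, which we call an overflow, it resets $k_j:=0$. It puts $\theta_j:=k_j/\sqrt{n_j}$, sends $\mathbf x_{j,k_j}(M)$, and computes
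\[
e_j:=e_{j-1}+\sum_{i\in\text{stage }j}\big(\mu_{\theta_j}(X_i,Z_i)-\Cp\big).
\]
In the last $n-n'$ channel uses it sends $x_0$.

Define $\zeta_j$ by
\begin{equation}\label{eq:rec}
e_j=e_{j-1}+n_j\theta_j+\sqrt{n_j}\,\zeta_j .
\end{equation}
Given the earlier stages, $\zeta_j$ is a normalized sum of i.i.d.\ bounded centered variables. By Hoeffding's inequality there is a constant $a>0$ with $\E[e^{a\zeta_j^2}\mid\text{earlier stages}]\le2$. By Markov's inequality, the event
\[
\Omega:=\Big\{\sum_j\zeta_j^2\le(2/a)\log n\Big\}
\]
fails with probability at most $2^J/n^2\le1/n$.

We have $k_1=0$. If stage $j$ has no overflow, then $|e_j|\le\sqrt{n_j}(1+|\zeta_j|)$, and so $|k_{j+1}|\le4+3|\zeta_j|$ before any reset. Choose $K_1$ with $\theta_0\sqrt\ell\ge4+3\sqrt{(2/a)\log n}$. By induction there is no overflow on $\Omega$. Hence, on $\Omega$,
\begin{equation}\label{eq:stable}
|k_{j+1}|\le4+3|\zeta_j|,\qquad \sum_jk_j^2\le K_2\log n,\qquad |e_J|\le K_2\log n,
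\end{equation}
where $K_2$ does not depend on $K_*$.

\subsection{Estimation}
The transmitter applies \eqref{eq:est} to each pair $(X_i,Z_i)$.

\subsection{Decoding}
Let $\mathcal K$ be the set of integer vectors $(k_1,\dots,k_J)$ with $|k_j|\le\theta_0\sqrt{n_j}$ and $\sum_jk_j^2\le K_2\log n$. Then
\[
|\mathcal K|\le n^{K_2}\Big(\sum_{k\in\mathbb Z}e^{-k^2}\Big)^J\le n^{K_2}2^J\le n^{K_2+1}.
\]
The score of a message $m$ and a vector in $\mathcal K$ is the sum, over all stages $j$, of $\imath_{k_j/\sqrt{n_j}}$ along $\mathbf x_{j,k_j}(m)$ and the outputs of stage $j$. The receiver outputs $m$ if it is the only message with some score at least $\gamma:=\log\M+(K_2+2)\log n$.

\subsection{Error Analysis}
Take $\M:=\lfloor\exp(n\Cp-G_n-K_3r_n)\rfloor$, where $K_3$ is chosen after $K_*$. The words of a wrong message are independent of $Y^n$, so the exponential of each of its scores has mean one. Some wrong message therefore reaches $\gamma$ with probability at most $\M|\mathcal K|e^{-\gamma}\le1/n$.

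On $\Omega$, the vector used by the transmitter lies in $\mathcal K$, and its score is
\[
n'\Cp-e_0+e_J+H,\qquad
H:=\sum_j\sum_{i\in\text{stage }j}\big(\imath_{\theta_j}(X_i,Y_i)-\mu_{\theta_j}(X_i,Z_i)\big).
\]
Given the codebook, $M$ and $Z^n$, the terms of $H$ are independent, centered and bounded (Section~\ref{sec:est}). Their total variance is $\sigma^2:=\sum_j\sum_iv_{\theta_j}(X_i,Z_i)$. Given the past, each term of $\sigma^2$ has mean $\V+O(|\theta_j|)$. On $\Omega$ we have $\sum_jn_j|\theta_j|\le(n\sum_jk_j^2)^{1/2}\le K\sqrt{n\log n}$. By Azuma's inequality, outside a further event of probability $1/n$,
\begin{equation}\label{eq:sig}
|\sigma^2-n\V|\le K\sqrt{n\log n}.
\end{equation}

Suppose that $\V>0$. Then $u_n\sigma=u_n\sqrt{n\V}+O(\log n)$ and $G_n=u_n\sqrt{n\V}+e_0$. The true score can fall below $\gamma$ only if $H<-u_n\sigma-(K_3-K)r_n$. For large $K_3$, Lemma~\ref{lem:cramer} bounds the conditional probability of this by $\delta_n$.

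Suppose that $\V=0$. By Bernstein's inequality, $|H|\le K(\sigma\sqrt{\log n}+\log n)$ with conditional probability at least $1-1/n$. By \eqref{eq:sig} this bound is $O(\sqrt n)$. In the regular case, all $P_\theta$ are supported within the support of $P^*$, on which $\imath(X,Y)$ is a function of $(X,Z)$. Then $v_{\theta_j}(X_i,Z_i)\le K\theta_j^2$, so $\sigma^2\le K\sum_jk_j^2\le K\log n$. In both cases $|H|\le Kr_n$, and the true score reaches $\gamma$ for large $K_3$.

The probability of correct decoding, averaged over the codebook, thus satisfies
\begin{equation}\label{eq:pc}
p_c\ge1-\delta_n-4/n .
\end{equation}

\subsection{Expected Distortion}
Outside $\Omega$, the quantities $|e_J|$ and $\sum_jn_j|\theta_j|^\nu$ are $O(n)$, so they contribute $O(1)$ to expectations. Sum \eqref{eq:rec} over $j$ and use $\E[\zeta_j]=0$ and \eqref{eq:stable} to get
\[
\E\sum_jn_j\theta_j=\E[e_J]-e_0\le-\Lambda\delta_n+K\log n .
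\]
By \eqref{eq:stable} we also have $\E\sum_jn_j\theta_j^2\le K\log n$. Since $\E|\zeta_j|\le K$, we have $\E\sum_jn_j|\theta_j|\le K\sum_j\sqrt{n_j}\le K\sqrt n$. Now \eqref{eq:fam} gives
\[
\lambda\E[B_n]\le n'\lambda\beta-\Lambda\delta_n+Kr_n\le\Lambda(1-\delta_n)-(\lambda\beta K_*-K)r_n,
\]
where $K$ does not depend on $K_*$. Choose $K_*$ with $\lambda\beta K_*\ge K+1$. By \eqref{eq:pc}, $n\beta p_c-\E[B_n]\to\infty$ and $p_c\to1$. Since $\Cp>0$, $\M$ grows exponentially. Lemma~\ref{lem:idle} then yields a deterministic code with $\M$ messages that meets both constraints. \hfill$\blacksquare$

\section{Conclusions}
When the expected distortion limits the $\epsilon$-capacity of a finite-alphabet ISAC system, the $\sqrt{n\log n}$ term depends only on the part of the information density that the feedback does not reveal. At regular levels our bounds determine the optimal rate up to $O(\log n/n)$. We have not determined the coefficient of $\log n$, the $\sqrt n$ term at irregular levels, or the second-order term for $\beta\ge\beta_{\max}$ outside the hypotheses of Theorem~\ref{th3}.

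\appendices
\section{Auxiliary Results}\label{app:aux}
Define
\[
g(x):=\Cp+\lambda(b(x)-\beta)-D(W_x\|P_Y^*),\qquad
\psi(P):=g(P)+\tfrac14\|PW-P_Y^*\|^2 .
\]

\begin{lemma}\label{lem:kkt}
All pmfs in $\Pi$ have the same positive output pmf $P_Y^*$. Moreover $g\ge0$, and for every $P$,
\begin{equation}\label{eq:id}
I(P)=\Cp+\lambda(b(P)-\beta)-g(P)-D(PW\|P_Y^*).
\end{equation}
If $\beta<\beta_{\max}$, then $\Pi=\{P:\psi(P)=0,\ b(P)=\beta\}$ and
\begin{equation}\label{eq:hoff}
v(P)\ge\V-K\big(\sqrt{\psi(P)}+|b(P)-\beta|\big).
\end{equation}
In the setting of Theorem~\ref{th3}, $\psi(P^*)=0$ and $\|P-P^*\|^2\le K\psi(P)$.
\end{lemma}
\begin{IEEEproof}
Fix a member of $\Pi$ and call its output pmf $P_Y^*$. By concavity of $\Cp(\cdot)$, it maximizes $I(P)-\lambda b(P)$ over all pmfs, with value $\Cp-\lambda\beta$. The derivative in the direction of the point mass at $x$ is $-g(x)$. Thus $g\ge0$, which also forces $P_Y^*>0$. The identity $I(P)=\sum_xP(x)D(W_x\|P_Y^*)-D(PW\|P_Y^*)$ gives \eqref{eq:id}.

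By \eqref{eq:id}, for $\lambda>0$ the set $\Pi$ is cut out of the simplex by the linear equations $g(P)=0$, $PW=P_Y^*$ and $b(P)=\beta$. For $\lambda=0$, the first two equations describe the capacity-achieving pmfs. Hoffman's bound \cite{Hof} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. This gives the remaining claims, because $v$ is linear and $g\le K\sqrt g$.
\end{IEEEproof}

For $\beta<\beta_{\max}$, \eqref{eq:id} shows that $\Cp(0)<\Cp-\lambda\beta$ holds if and only if no pmf has $b(P)=\psi(P)=0$. If the $W_x$ are linearly independent, then $\psi(P)=0$ forces $P\in\Pi$ and $b(P)=\beta>0$, so the condition holds.

\begin{lemma}\label{lem:cramer}
Let $H$ be a sum of at most $n$ independent, centered, uniformly bounded variables, with variance $\sigma^2\ge an$ for a constant $a>0$. For every $K'$ there is $K$ such that, for $|w|\le K'\sqrt{n\log n}$,
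\[
\Q\Big(\frac{w+K\log n}{\sigma}\Big)\le\Pr[H<-w]\le\Q\Big(\frac{w-K\log n}{\sigma}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Under these hypotheses, Cram\'er's theorem in the form of \cite[Proposition~4.6]{CFS} gives
\[
\Pr[H\ge u\sigma]=\Q(u)\big(1+O((1+u^3)/\sqrt n)\big)
\]
uniformly for $0\le u\le n^{1/6}$. Apply it to $H$ and $-H$, and use the continuity of $\Q$ and the bound $\Q(u)\le K\varphi(u)/(1+u)$ for $u\ge0$. For $u=w/\sigma$ of either sign, we get
\[
|\Pr[H<-w]-\Q(u)|\le K\varphi(u)\log n/\sqrt n .
\]
Shifting $u$ by a large multiple of $\log n/\sigma$ changes $\Q(u)$ by at least this amount, since $\varphi$ varies by a factor $1+o(1)$ over the shift.
\end{IEEEproof}

The next lemma combines the device of \cite[Sec.~4.3.3]{Pol} with a derandomization step.

\begin{lemma}\label{lem:idle}
Consider a random code with $\M\ge n^4$ messages whose encoding rules are independent across messages. Suppose that its average success probability $p_c$ and its average cost satisfy
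\[
p_c\ge1-\epsilon+\frac2n,\qquad \E[B_n]\le n\beta p_c-\frac{2\beta+1}{1-\epsilon}.
\]
Then $\M^*\ge\M$.
\end{lemma}
\begin{IEEEproof}
Keep the rule of each message independently with probability $(1-\epsilon+2/n)/p_c$, and otherwise let the message send only $x_0$. Leave the decoder unchanged. The average error probability is now at most $\epsilon-2/n$, and the average cost is at most $(1-\epsilon)n\beta-1$.

The expected cost of a realized code is a mean of $\M$ independent variables of size $O(n)$. By Chebyshev's inequality, it satisfies \eqref{eq:cost} with probability at least $1-1/n$. Conditioned on this event, the average error probability is at most $(\epsilon-2/n)/(1-1/n)\le\epsilon$. So some realization meets both constraints.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th2}}\label{app:conv}
Fix a code that meets both constraints. Let $\F_t:=\sigma(M,Z^t)$, and let $\hat P_t$ be the type of $X^t$, which is $\F_{t-1}$-measurable. Define
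\begin{align*}
N_t&:=\sum_{i\le t}\big(\mu(X_i,Z_i)-D(W_{X_i}\|P_Y^*)\big),&
H_t&:=\sum_{i\le t}\big(\imath(X_i,Y_i)-\mu(X_i,Z_i)\big),\\
\sigma^2&:=\sum_{i\le n}v(X_i,Z_i),&
\Theta&:=\max_{1\le t\le n}t\,\psi(\hat P_t).
\end{align*}
Both $N$ and $H$ are martingales with bounded increments for the filtration $\sigma(M,Y^t,Z^t)$, and $N$ is also a martingale for $(\F_t)$. Given $\F_n$, the terms of $H_n$ are independent and centered, with total variance $\sigma^2$. By the definition of $g$,
\begin{equation}\label{eq:dec}
\sum_{i\le n}\imath(X_i,Y_i)=n\Cp+\lambda B_n-\Lambda-ng(\hat P_n)+N_n+H_n .
\end{equation}

\subsection{A Necessary Condition for Correct Decoding}
The following lemma holds for every $\beta>0$. The term $\Theta$ penalizes an atypical input type on any prefix of the block.

\begin{lemma}\label{lem:spec}
There is an event $\mathcal E$ of probability at least $1-\epsilon-2/n$ on which
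\begin{gather}
\lambda B_n-\Lambda+N_n+H_n\ge\log\M-n\Cp+\Theta-K_4\log n,\label{eq:spec}\\
|N_n|+|H_n|+|\sigma^2-nv(\hat P_n)|\le K\sqrt{n\log n}.\label{eq:typ}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Define a pmf $R$ on output sequences as follows. Choose $t$ uniformly in $\{1,\dots,n\}$ and then a uniformly random output type of length $t$. Draw the first $t$ letters i.i.d.\ from this type and the others i.i.d.\ from $P_Y^*$. If $\hat Q_t$ is the type of $y^t$, then
\[
R(y^n)\ge(n+1)^{-|\mathcal Y|-1}\exp\Big(\max_ttD(\hat Q_t\|P_Y^*)\Big)\prod_iP_Y^*(y_i).
\]
Compare the true law of $(M,Y^n,Z^n)$ with the law $\M^{-1}R(y^n)\prod_iP_{Z|XY}(z_i|x_i,y_i)$, where $x_i=f_i(m,z^{i-1})$ and undefined conditional pmfs are chosen arbitrarily. Summing over $z_n,\dots,z_1$ shows that $M$ and $Y^n$ are independent under the second law. Decoding is thus correct with probability at most $1/\M$ under it. The likelihood ratio is $\prod_iW_{x_i}(y_i)/R(y^n)$. Under the true law, decoding is therefore correct with this ratio below $\M/n$ with probability at most $1/n$. So, with probability at least $1-\epsilon-1/n$,
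\begin{equation}\label{eq:lr}
\sum_i\imath(X_i,Y_i)\ge\log\M+\max_ttD(\hat Q_t\|P_Y^*)-K\log n .
\end{equation}
By Azuma's inequality and a union bound, with probability at least $1-1/n$ we have \eqref{eq:typ} and $t\|\hat Q_t-\hat P_tW\|^2\le K\log n$ for all $t$. Pinsker's inequality then gives
\[
tD(\hat Q_t\|P_Y^*)\ge\tfrac t4\|\hat P_tW-P_Y^*\|^2-K\log n .
\]
Combine this with \eqref{eq:dec}, \eqref{eq:lr} and $ng(\hat P_n)\ge tg(\hat P_t)$.
\end{IEEEproof}

Now let $\beta<\beta_{\max}$ and put
\[
A:=\lambda B_n+N_n-\Theta/2,\qquad p:=\Pr[\mathcal E\mid\F_n].
\]
We bound $A^+=\max\{A,0\}$ from above in expectation, and from below pointwise in terms of $p$.

\subsection{The Upper Bound}
\begin{lemma}\label{lem:up}
$\E[A^+]\le(1-\epsilon)\Lambda+Kr_n$.
\end{lemma}
\begin{IEEEproof}
We have $A^+\le\lambda B_n+|N_n|$ and $\E|N_n|\le K\sqrt n$. Together with \eqref{eq:cost}, this settles the irregular case.

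If $\beta$ is regular, the continuous function $b+\psi$ has no zero on the simplex, so it is at least $2\eta$ for some $\eta>0$. Write $N=N'+N''$, where $N'$ collects the increments at the times $t$ with $b(\hat P_t)\ge\eta$ and $N''$ collects the others. This selection is predictable, so both parts are martingales. Let $t'$ and $t''$ be the last times of the two kinds, or $0$ if there is none. Then
\[
N'_n=N'_{t'},\qquad B_n\ge\eta t',\qquad N''_n=N''_{t''},\qquad \Theta\ge\eta t''.
\]
Consequently,
\[
-(\lambda B_n+N'_n)\le F':=\max_{0\le t\le n}(-N'_t-\lambda\eta t),\qquad
N''_n-\Theta/2\le F'':=\max_{0\le t\le n}(N''_t-\eta t/2).
\]
Since $F',F''\ge0$, the quantity $\lambda B_n+N_n'+F'+F''$ is nonnegative and at least $A$. It therefore bounds $A^+$.

For a small constant $a>0$, Hoeffding's lemma shows that $\exp(a(N''_t-\eta t/2))$ is a supermartingale. Hence $\Pr[F''\ge y]\le e^{-ay}$ and $\E[F'']\le K$. In the same way $\E[F']\le K$. Finally, use $\E[N_n']=0$ and \eqref{eq:cost}.
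\end{IEEEproof}

\subsection{The Lower Bound}
Let $r:=\min\{\log\M-n\Cp+G_n,\ \sqrt{n\log n}\}$. We may assume $r\ge0$, since otherwise the theorem holds.

\begin{lemma}\label{lem:low}
Almost surely, $A^+\ge(\Lambda+r)p-K\log n$.
\end{lemma}
\begin{IEEEproof}
Condition on $\F_n$. The claim is trivial unless $p>0$ and $A<\Lambda+r$, so assume both. Put
\begin{equation}\label{eq:w}
w:=A-\Theta/2-(\Lambda-G_n+r)+K_4\log n .
\end{equation}
By \eqref{eq:spec}, $\mathcal E$ implies $H_n\ge-w$. Thus $p\le\Pr[H_n\ge-w\mid\F_n]$. Because $p>0$, the bounds in \eqref{eq:typ} on $N_n$ and $\sigma^2$ hold, and $w\ge-K\sqrt{n\log n}$. Also $w\le G_n-\Theta/2+K_4\log n$ and $G_n\le K\sqrt{n\log n}$. It follows that
\begin{equation}\label{eq:loc}
|w|+\Theta+|A-\Lambda|+|\lambda B_n-\Lambda|\le K\sqrt{n\log n}.
\end{equation}
In particular $A\ge\frac34(\Lambda+r)$, so we may assume $p>3/4$.

\emph{Case $\V=0$.} We have $\Pr[H_n\ge\log n\mid\F_n]\le3/4$. This follows from Chebyshev's inequality if $\sigma\le\frac12\log n$, and from the Berry--Esseen theorem otherwise. Hence $w>-\log n$. Since $G_n=0$, \eqref{eq:w} gives $A\ge\Lambda+r-K\log n$.

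\emph{Case $\V>0$.} By \eqref{eq:hoff}, \eqref{eq:typ} and \eqref{eq:loc}, we have $\sigma^2\ge n\V-K\sqrt{n(\Theta+\log n)}$. Therefore $\sigma^2\ge n\V/2$ and
\[
\sigma\ge\sqrt{n\V}-K\sqrt{\Theta+\log n}.
\]
Lemma~\ref{lem:cramer} gives $p\le1-\Q(u)$ with $u:=(w+K\log n)/\sigma$. Here $u>0$ because $p>3/4$, and $u^2\le K\log n$ by \eqref{eq:loc}. By the inequality of arithmetic and geometric means,
\[
w\ge u\sqrt{n\V}-Ku\sqrt{\Theta+\log n}-K\log n\ge u\sqrt{n\V}-\Theta/2-K\log n .
\]
Insert this into \eqref{eq:w} and use $G_n\le u\sqrt{n\V}+\Lambda\Q(u)$. We obtain
\[
A\ge\Lambda(1-\Q(u))+r-K\log n\ge(\Lambda+r)p-K\log n .
\]
\end{IEEEproof}

Take expectations in Lemma~\ref{lem:low} and apply Lemmas~\ref{lem:spec} and~\ref{lem:up}:
\[
(\Lambda+r)(1-\epsilon-2/n)\le(1-\epsilon)\Lambda+Kr_n .
\]
Thus $r\le Kr_n<\sqrt{n\log n}$. The minimum defining $r$ is then attained by its first term, which proves Theorem~\ref{th2}. \hfill$\blacksquare$

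\section{Proof of Theorem~\ref{th3}}\label{app:sat}
Here $\lambda=0$, $b(P^*)=\beta_{\max}$, and $D(W_x\|P_Y^*)=\Cp$ on the support of $P^*$. Also $\Cp>0$, because $\Vt>0$. We use the notation of Appendix~\ref{app:conv} and put $L:=N+H$.

\subsection{Reduction to a Stopping Time}
Consider codes that meet both constraints and have $\log\M\ge n\Cp-K\sqrt{n\log n}$. On $\mathcal E$, Lemma~\ref{lem:spec} gives $\Theta\le K\sqrt{n\log n}$. By Lemma~\ref{lem:kkt}, on $\mathcal E$ and for all $t$,
\[
t\|\hat P_t-P^*\|\le K\sqrt{n\Theta}\le d_n:=n^{3/4}\log n .
\]
Let $T$ be the first $t$ with $t\|\hat P_t-P^*\|>d_n$, and $T=n$ if there is none. It is a stopping time for $(\F_t)$, and $B_n\ge B_T\ge\beta_{\max}T-Kd_n$. Hence
\begin{equation}\label{eq:T}
\beta_{\max}\E[T]\le(1-\epsilon)n\beta+Kd_n,\qquad
\Pr[T=n,\ L_n\ge\log\M-n\Cp-K_4\log n]\ge1-\epsilon-\tfrac2n .
\end{equation}
Modify the encoder so that after time $T$ it repeats a fixed word of length $\lceil\sqrt n\rceil$ whose type is closest to $P^*$. This leaves \eqref{eq:T} unchanged, and now $t\|\hat P_t-P^*\|\le2d_n$ holds surely for all $t$. For the modified encoder, the predictable variations of $N$ and $L$ at time $t$ are $t\Vo+O(d_n)$ and $t\Vt+O(d_n)$. Moreover, $\sigma^2/n\to\V$ in probability.

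\subsection{Converse for (a)}
Suppose that $\log\M\ge n\Cp+r'\sqrt n$ along a subsequence, and let $r<r'$. A martingale with vanishing jumps whose predictable variation converges to $t\Vo$ converges to Brownian motion \cite[Theorem~7.1.4]{EK}. Along a further subsequence, therefore,
\[
\big((N_{\lfloor nt\rfloor}/\sqrt n)_{t\le1},\ T/n,\ H_n/\sqrt n\big)\Rightarrow(\xi,\tau,\chi).
\]
By the central limit theorem applied conditionally on $\F_n$, the variable $\chi\sim\mathcal N(0,\V)$ is independent of $(\xi,\tau)$.

The variable $\min\{T/n,t\}$ is $\F_{\lfloor nt\rfloor}$-measurable, and $N_{\lfloor nt\rfloor}/\sqrt n$ is bounded in $L^2$. The martingale property thus passes to the limit for the filtration generated by $(\xi_t,\min\{\tau,t\})$. Since $\xi$ is continuous, it also holds for the right-continuous version of this filtration, for which $\tau$ is a stopping time. By L\'evy's characterization, $\xi$ is a Brownian motion for that filtration.

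The set $\{\tau=1,\ \xi_1+\chi\ge r\}$ is closed, so \eqref{eq:T} and the portmanteau theorem give \eqref{eq:stop}. Thus every $r<r'$ is feasible, and $r'\le r^*$.

\subsection{Achievability for (a)}
Every feasible $r$ is at most $-\sqrt{\Vt}\,\Q^{-1}(\epsilon)$. Since $\beta>\beta_{\max}$, a coin toss $\tau\in\{0,1\}$ with $\Pr[\tau=1]>1-\epsilon$ is allowed, so all sufficiently negative $r$ are feasible. Hence $r^*$ is finite.

Fix $r<r^*$, and take $(\xi,\tau,\chi)$ satisfying \eqref{eq:stop} for some $r'>r$. We first make the second inequality in \eqref{eq:stop} strict at $r$. Let $a:=\E[\tau\mathbf 1\{\tau<1\}]$. If $a=0$, then $\{\tau=1\}=\{\tau>0\}$ almost surely. This event is independent of $\xi_1+\chi$, and strictness follows.

If $a>0$, take a small $\delta>0$. Use the Brownian motion $\sqrt{1-\delta}\,\xi_{t/(1-\delta)}$ on $[0,1-\delta]$, continued with independent increments. Stop at $(1-\delta)\tau$ if $\tau<1$, and at $1$ otherwise. The mean stopping time drops by $a\delta$. The terminal value changes by a centered Gaussian of variance $O(\delta)$, so the success probability at $r$ is at least $1-\epsilon-o(\delta)$. Now, on an independent event of probability $a\delta$, replace the stopping time by $1$. Its mean is still at most $\E[\tau]$. The success probability becomes at least
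\[
(1-a\delta)(1-\epsilon-o(\delta))+a\delta\,\Q(r/\sqrt{\Vt}).
\]
This exceeds $1-\epsilon$ for small $\delta$, because $\Q(r/\sqrt{\Vt})>\Q(r'/\sqrt{\Vt})\ge1-\epsilon$. We may thus assume that \eqref{eq:stop} holds at $r$ with success probability $p_0>1-\epsilon$.

Fix a large integer $k$. For $0\le j<k$ let $\pi_j:=\Pr[\tau>j/k\mid\xi_{1/k},\dots,\xi_{j/k}]$. Conditioning also on the later increments of $\xi$ and on $\chi$ does not change $\pi_j$. Hence $\pi_j$ is nonincreasing in $j$, and
\[
\frac1k\sum_j\E[\pi_j]\le\E[\tau]+\frac1k,\qquad
\E[\pi_{k-1}\mathbf 1\{\xi_1+\chi\ge r\}]\ge p_0 .
\]
Approximate the $\pi_j$ in $L^1$ by continuous $[0,1]$-valued functions of the same arguments, and take running minima over $j$. We can do this while losing at most $1/k$ in each inequality.

Give each message an i.i.d.\ $P^*$ codeword and an independent uniform variable $U\in[0,1]$. Split the block into $k$ nearly equal parts. Before part $j+1$, the transmitter evaluates $\pi_j$ at the values of $N/\sqrt n$ observed at the ends of the first $j$ parts. It continues with the codeword if $U\le\pi_j$, and otherwise sends $x_0$ until the end. The receiver compares $\sum_i\imath(x_i(m),Y_i)$ with $\gamma:=n\Cp+r\sqrt n$ and outputs the unique message that reaches it. Take $\M:=\lfloor e^\gamma/n\rfloor$, so that wrong messages reach $\gamma$ with total probability at most $1/n$.

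If the codeword is sent in full, its score is $n\Cp+N_n+H_n$. The increments of $(N,H)$ are then i.i.d.\ with uncorrelated coordinates. The multivariate central limit theorem gives
\[
p_c\ge p_0-1/k-o(1),\qquad \E[B_n]/n\le(1-\epsilon)\beta+2\beta_{\max}/k+o(1).
\]
For large $k$, Lemma~\ref{lem:idle} applies and proves (a).

\subsection{Proof of (b)}
For achievability, move mass between two letters of different cost in the support of $P^*$ to obtain $P$ with $b(P)=\beta(1-2n^{-1/4})$. By \eqref{eq:id}, $I(P)=\Cp-O(n^{-1/2})$. The information density of $P$ is bounded and has variance $\Vt+o(1)$. By Bernstein's inequality, its $n$-fold sum falls below a threshold
\[
\gamma=n\Cp-(1+o(1))\sqrt{\tfrac12\Vt n\log n}
\]
with probability at most $n^{-1/4}$. An i.i.d.\ $P$ codebook of size $\lfloor e^\gamma/n\rfloor$ with threshold decoding has $p_c\ge1-n^{-1/4}-1/n$, and Lemma~\ref{lem:idle} applies.

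For the converse, suppose that $\log\M\ge n\Cp-a\sqrt{\Vt n\log n}$ along a subsequence, where $0<a<1/\sqrt2$. Let $\mathcal E'$ be the event in \eqref{eq:T}. Since $\beta=\beta_{\max}>0$, \eqref{eq:T} gives
\begin{equation}\label{eq:waste}
\E[T\mathbf 1\{\mathcal E'\text{ fails}\}]=\E[T]-n\Pr[\mathcal E']\le Kn^{3/4}\log n .
\end{equation}
Choose $\eta\in(0,1)$ with $a^2/(1-\eta)<1/2$, and put $m:=\lceil\eta n\rceil$. By \eqref{eq:T} and Chebyshev's inequality, the event $\{T\ge m,\ L_m\le K\sqrt n\}$ has probability at least $(1-\epsilon)/2$ for large $K$.

We use \cite[Theorem~2.2]{FGL}. There are absolute constants $\alpha_0,c_0>0$ with the following property. Let a martingale start at $0$, have increments bounded by $\rho\le1/2$, and have total predictable variation within $\delta^2$ of $1$, where $\delta\le\min\{\alpha_0,1/2\}$. Then, for $0\le u\le\alpha_0/\rho$, it ends below $-u$ with probability at least
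\[
\Q(u)\exp\big(-c_0[u^3\rho+u^2\delta^2+(1+u)(\rho|\log\rho|+\delta)]\big).
\]
Apply this to $(L_n-L_m)/\sqrt{(n-m)\Vt}$ given $(M,Y^m,Z^m)$, with $\rho=O(n^{-1/2})$, $\delta^2=O(d_n/n)$ and $u=(a+o(1))\sqrt{\log n/(1-\eta)}$. On the event above, $\mathcal E'$ fails with conditional probability at least $n^{-a^2/(2(1-\eta))-o(1)}$. The left side of \eqref{eq:waste} is thus at least $n^{1-a^2/(2(1-\eta))-o(1)}$. The exponent tends to a limit above $3/4$, which contradicts \eqref{eq:waste}. \hfill$\blacksquare$

\end{document}
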